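# Optimal Ill-Conditioned Convex Optimization by Second Order Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a convex function is $L$-smooth except in $k\ge1$ unknown directions, where it may be sharply curved or nonsmooth. We minimize it to accuracy $\epsilon$ with $O(k\log(GR/\epsilon)+R\sqrt{L/\epsilon})$ gradient evaluations, where $R$ bounds the norm of the solution and $G$ bounds the gradients. This is optimal up to a constant. A few ill-conditioned directions therefore cost only an additive term, as they do for conjugate gradients on quadratics. The algorithm is given only $R$ and $\epsilon$, yet for smoothness in *every* norm it is optimal among deterministic algorithms up to logarithmic factors. A limited memory version stores $O(k\log(GR/\epsilon))$ vectors and loses one logarithm in the additive term.

## 1 Introduction

First order methods are the standard tool for large convex problems because their cost per step is linear in the dimension. Their rate, however, is set by the most curved direction. A handful of dominant features in the data can slow down the whole optimization.

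Second order methods correct for this by storing a matrix, and limited memory methods try to keep only the part of it that matters. Luo, Agarwal, Cesa-Bianchi and Langford [16] showed that this works in online learning: a small sketch removes the polynomial dependence of the regret on the top eigenvalues. For minimizing a fixed function, the ideal is set by conjugate gradients. On a quadratic, that method disposes of $k$ large eigenvalues in $k$ steps and then converges at the accelerated rate of the remaining spectrum [1]. L-BFGS [14] is used in the hope of similar behavior on other functions. This raises the question: *Can a method that sees only gradients, and stores only a few vectors, remove $k$ ill-conditioned directions from an arbitrary convex function at an additive cost?* We show that it can. There are three contributions.

**1. An optimal algorithm for every geometry (Section 2).** For functions that are $L$-smooth along an unknown subspace of codimension $k\ge1$, the complexity is
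$$\Theta\Big(k\log\frac{GR}{\epsilon}+R\sqrt{\frac L\epsilon}\Big).$$
This is the sum of the cutting plane bound in dimension $k$ and Nesterov's bound [18, 19]. We also determine, up to logarithmic factors, the complexity of finding a minimizer in a Euclidean ball for functions that are Lipschitz, smooth or Hölder smooth in any given norm. One algorithm attains all these bounds without knowing the subspace, the norm or the degree of smoothness.

**2. Limited memory (Section 3).** Restarts reduce the storage to $O(k\log(GR/\epsilon))$ vectors. If $\alpha I\preceq\nabla^2f\preceq B$ for an unknown matrix $B$, the error is halved every
$$O\Big(k\log\frac{2\lambda_1(B)}{\alpha}+\sqrt{\frac{\lambda_{k+1}(B)}{\alpha}}\Big)$$
queries. The Hessian may vary arbitrarily between these two bounds.

**3. Rotating directions (Section 4).** When the Hessian is Lipschitz, the ill-conditioned directions may change from point to point. A bound on the trace of the Hessian then gives the dimension-free complexity $\widetilde O(\epsilon^{-2/5})$.

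Section 5 applies the results to linear prediction with examples of bounded norm. Logistic regression needs only $\widetilde O(\epsilon^{-1/3})$ black-box gradients, against the accelerated bound $O(\epsilon^{-1/2})$. The average hinge loss needs $\widetilde O(\epsilon^{-1})$ subgradients, against $O(\epsilon^{-2})$.

**Related work.** When the $k$ directions are known, Gladin et al. [4] nest an accelerated method inside a cutting plane method and pay the *product* of the two complexities. Jiang and Mokhtari [7] accelerate a quasi-Newton method to the rate $\widetilde O(\sqrt d/N^{5/2})$, using $d^2$ memory and a Lipschitz Hessian. Liu et al. [15] obtain spectrum-dependent rates for quadratics and for functions with Lipschitz Hessian. Universal methods [12, 20] adapt to the degree of smoothness in a fixed norm. Guzmán [5] asked for the complexity of mismatched $\ell_p/\ell_q$ geometries. Recent work on that question [17] obtains rates such as $\widetilde O(N^{-3})$ when the geometry is known. To our knowledge, neither the additive bound for general convex functions nor its limited memory form has appeared before.

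Several ingredients are borrowed. Our online learner is a regularized method of inscribed ellipsoids [22], with the objective and constraints of confidence-weighted learning [3]. Its guarantee resembles the log-determinant bounds of [2, 8]. Accelerated level methods are due to Lan [12], building on [13]. Our rank-one update is the positive term of the BFGS update, rescaled. Karmarkar et al. [9] also use the principle that a step either makes progress or reveals a rank-one piece of the problem, in their case for matrix games. The lower bound combines shattering, as in [21], with the smoothed resisting oracle of [6].

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_A=\sqrt{v^\top Av}$. The $i$-th largest eigenvalue of $A$ is $\lambda_i(A)$. Constants in $O(\cdot)$ are universal, and $\widetilde O(\cdot)$ also hides logarithms.

## 2 Setup and an Optimal Algorithm

Let $f:\mathbb R^d\to\mathbb R$ be convex. A *query* at $y$ returns $f(y)$ and a subgradient at $y$. Given $R,\epsilon>0$, let $w^*$ minimize $f$ over $\|w\|\le R$, and put $f^*=f(w^*)$. A point $x$ is *$\epsilon$-optimal* if $f(x)\le f^*+\epsilon$. Our algorithms query only inside $\mathcal B=\{y:\|y\|\le4R\}$. We use two assumptions.

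**Assumption 1 (Bounded gradients).** All subgradients at points of $\mathcal B$ have norm at most $G$, where $GR\ge\epsilon$.

**Assumption 2 (Smoothness outside $k$ directions).** There are a subspace $U$ of dimension $k$ and numbers $\nu\in[0,1]$ and $L\ge0$ such that, for all $y\in\mathcal B$, $g\in\partial f(y)$ and $v\perp U$,
$$f(y+v)\le f(y)+g^\top v+\tfrac{L}{1+\nu}\|v\|^{1+\nu}.$$

For example, $\nabla^2f\preceq B$ implies Assumption 2 for every $k<d$, with $\nu=1$ and $L=\lambda_{k+1}(B)$. The constant $G$ will enter only through a logarithm. Define
$$\ell=\ln\frac{23GR}{\epsilon},\qquad K=2k\ell,\qquad N(\Delta)=\Big(\frac{32LR^{1+\nu}}{\Delta}\Big)^{\frac2{1+3\nu}}.$$

We first show that Assumption 2 captures all that can be gained from smoothness in any norm. Fix a norm $\|\cdot\|_\diamond$ and $\nu\in[0,1]$. Let $\mathcal F$ be the class of convex functions that have a global minimizer of Euclidean norm at most $R$ and satisfy
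$$f(y+v)\le f(y)+g^\top v+\tfrac1{1+\nu}\|v\|_\diamond^{1+\nu}\qquad\text{for all }y,\ v\text{ and }g\in\partial f(y).$$
Define
$$\omega_k=\min_{\dim U\le k}\ \max_{v\perp U,\ \|v\|\le1}\|v\|_\diamond,\qquad
Q=\min_{k\ge0}\Big\{k+1+\Big(\frac{(R\omega_k)^{1+\nu}}{\epsilon}\Big)^{\frac2{1+3\nu}}\Big\}.$$

**Theorem 1.** *For every norm, if a deterministic algorithm finds an $\epsilon$-optimal point of every $f\in\mathcal F$ with fewer than $n$ queries, then $Q=O(n\sqrt{\ln(en)})$.*

The matching algorithm has two parts: an online learner that guesses $w^*$, and a probe that tests the guess.

**The learner.** Fix a scale $\sigma>0$ and an anchor $z$. A pair $(\mu,\Sigma)$ with $\Sigma\succ0$ describes the ellipsoid $\{\mu+\sigma\Sigma^{1/2}v:\|v\|\le1\}$. This ellipsoid lies in the halfspace $\{w:a^\top w\le b\}$ exactly when $a^\top\mu+\sigma\|a\|_\Sigma\le b$. We give it the cost
$$F_z(\mu,\Sigma)=\frac{\|\mu-z\|^2}{2\sigma^2}+\frac12\big(\operatorname{tr}(\Sigma-I)-\ln\det\Sigma\big).$$
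Both terms are nonnegative. For a polyhedron $\mathcal P$ and a convex function $\chi$, which may take the value $+\infty$, the learner solves
$$V=\min\{F_z(\mu,\Sigma)+\chi(\mu):\ \text{the ellipsoid }(\mu,\Sigma)\text{ lies in }\mathcal P\}.\tag{1}$$
This program is convex in $(\mu,\Sigma^{1/2})$, and we set $V=+\infty$ if it is infeasible. The optimal $\mu$ is the *center*. To *cut with* $a\ne0$ is to intersect $\mathcal P$ with $\{w:a^\top(w-\mu)\le0\}$, where $\mu$ is the center.

**Lemma 1.** *Every cut increases $V$ by at least $\ln(9/8)>1/9$.*

The gain does not depend on the dimension.

**The probe.** We maintain an incumbent $x$ and a matrix $A\succeq I$. Given a guess $c$, a target improvement $\Delta>0$ and a weight $\theta\in(0,1]$, Algorithm 1 ends in one of three ways.

> **Algorithm 1: Probe$(c,\Delta,\theta,\sigma)$**
>
> 1. Query $y=(1-\theta)x+\theta c$ and obtain $g$. If $g=0$, halt everything and output the minimizer $y$.
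> 2. Let $f_y(w)=f(y)+g^\top(w-y)$ and $p=c-\sigma A^{-1}g/\|g\|_{A^{-1}}$.
> 3. **Cut.** If $f_y(p)>f(x)-\Delta/2$, report $g$ and return.
> 4. Query $y'=(1-\theta)x+\theta p$ and obtain $g'$.
> 5. **Descent.** If $f(y')\le f(x)-\theta\Delta/4$, set $x\leftarrow y'$ and return.
> 6. **Curvature.** Let $h=g'-g$, $s=y'-y$ and $u=\theta\sigma h/(h^\top s)$. Set $A\leftarrow A+uu^\top$.

When a cut is reported, convexity gives
$$g^\top(w^*-c)+\sigma\|g\|_{A^{-1}}=f_y(w^*)-f_y(p)<f^*-f(x)+\Delta/2.\tag{2}$$
So while $f(x)-f^*\ge\Delta/2$, a cut through $c$ retains the whole ellipsoid $(w^*,A^{-1})$. That ellipsoid is cheap if $\ln\det A$ is small, which the next lemma ensures.

**Lemma 2.** *Every curvature step at least doubles $\det A$. Suppose that Assumptions 1 and 2 hold, that $A=I$ initially, and that every probe queries only in $\mathcal B$ and has $\sigma\le R$, $\Delta\ge\epsilon$ and*
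$$32L\theta^\nu\sigma^{1+\nu}\le\Delta.\tag{3}$$
*Then there are at most $4K$ curvature steps, and $\ln\det A\le3K$ throughout.*

Since $f^*$ is unknown, we let the learner guess it as one additional coordinate.

> **Algorithm 2: Optimal method.** Input: $R,\epsilon$.
>
> 1. Query $0$, obtain $g_0$, and let $\Delta_0=R\|g_0\|$. If $\Delta_0\le\epsilon$, output $0$. Otherwise set $N=\lceil2\ln(2\Delta_0/\epsilon)\rceil$.
> 2. Set $x=0$, $A=I$, $\mathcal P=\mathbb R^{d+1}$, $\sigma=R/\sqrt N$ and $\kappa=\Delta_0/\sigma$. Let $\phi(t)=N\epsilon/t+\ln(\Delta_0/t)$ for $t\ge\epsilon$, and $\phi(t)=+\infty$ otherwise.
> 3. If $\ln\det A>3N$, double $N$ and go to line 2.
> 4. Solve (1) with $z=0$ and $\chi(w,\tau)=\phi(f(x)-f(0)+\kappa\tau)$. If $V>4N$, output $x$.
> 5. Let $(c,\tau)$ be the center. Set $\Delta=f(x)-f(0)+\kappa\tau$ and $\theta=\Delta/(\Delta+N\epsilon)$.
> 6. Call Probe$(c,\Delta,\theta,\sigma)$. If it reports $g$, cut with $(g,\kappa)$. Go to line 3.

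**Theorem 2.** *Algorithm 2 halts and outputs an $\epsilon$-optimal point. For every $(G,k,\nu,L)$ for which Assumptions 1 and 2 hold, its number of queries is*
$$O\big((k+1)\ell+N(\epsilon)\big).$$
*In particular, for every norm it uses $O\big(Q\ln(2+(R\omega_0)^{1+\nu}/\epsilon)\big)$ queries on $\mathcal F$.*

For $\nu=1$ and $k\ge1$, the bound is $O(k\ell+R\sqrt{L/\epsilon})$. Both terms are necessary, by the classical lower bounds for deterministic methods [18]:

- Lipschitz convex functions of $k$ coordinates require $\Omega(k\ell)$ queries once $GR/\epsilon$ exceeds a constant multiple of $k$.
- Quadratics that are $L$-smooth require $\Omega(R\sqrt{L/\epsilon})$ queries once $d$ exceeds a constant multiple of this number. They satisfy Assumption 1 when $G\ge5LR$.

## 3 Efficiency via Restarts

Algorithm 2 keeps all its cuts. To discard them, we use the fact that the center itself records the progress they have made.

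**Lemma 3.** *Start the learner from $\mathcal P=\mathbb R^d$ with $\chi=0$. Suppose that after $n$ cuts, $\mathcal P$ contains an ellipsoid $(w,A^{-1})$ with $A\succeq I$. Then the center $c$ satisfies*
$$\frac n9+\frac{\|c-w\|^2}{2\sigma^2}\le\frac{\|z-w\|^2}{2\sigma^2}+\frac12\ln\det A.$$

If we move the anchor to $c$ and erase the cuts and the matrix, the distance terms telescope. Each restart costs only $O(K)$ further steps, so we can afford one every $m=O(K)$ steps.

> **Algorithm 3: Limited memory method.** Input: $R,\epsilon$, memory size $m\ge1$, budget $T\ge1$.
>
> Set $x=0$ and compute $\Delta_0$ as before. If $\Delta_0\le\epsilon$, output $0$. For $j=\lceil\log_2(\Delta_0/\epsilon)\rceil,\dots,2,1$, run the following *phase*.
>
> 1. Let $N$ be the least multiple of $m$ with $N\ge2^{-j/3}T$. Set $\Delta=2^j\epsilon$, $\sigma=R/\sqrt N$ and $c=0$.
> 2. Run $13N/m$ *epochs*. Each epoch sets $z=c$, $A=I$ and $\mathcal P=\mathbb R^d$, and then calls Probe$(c,\Delta,1/N,\sigma)$ a total of $m$ times.
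> 3. Whenever a probe reports $g$, cut with $g$ and let $c$ be the new center of (1), with $\chi=0$. If $\|c\|>3R$, end the phase at once.
>
> Output $x$.

**Theorem 3.** *Under Assumptions 1 and 2, if $m\ge70k\ell$ and $T\ge N(\epsilon)$, then Algorithm 3 outputs an $\epsilon$-optimal point after $O(m\ell+T)$ queries. It stores $O(m)$ vectors in $\mathbb R^d$. Each probe takes $O(md)$ arithmetic operations, plus at most one convex program with $O(m^2)$ variables and at most $m$ constraints.*

For $\nu=1$ this gives $O((k+1)\ell^2+R\sqrt{L/\epsilon})$ queries. If $L$ and $\nu$ are unknown, one can try $T=m,2m,4m,\dots$ and keep the best point, at a further logarithmic cost in the first term. The small programs need only be solved approximately (Appendix E).

**Corollary 1.** *Suppose $\alpha I\preceq\nabla^2f\preceq B$ with $\alpha>0$, and let $k<d$. Given $\alpha$, $\lambda_1(B)$, $\lambda_{k+1}(B)$ and a point with error at most $\Delta$, one phase finds a point with error at most $\Delta/2$. It uses $O(m+\sqrt{\lambda_{k+1}(B)/\alpha})$ queries, with $m=O(1+k\ln(2\lambda_1(B)/\alpha))$.*

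## 4 Rotating Directions

It is natural to ask whether a spectral condition on each Hessian separately would suffice. In general it does not. Apply Theorem 1 to the $\ell_\infty$ norm with $\nu=1$. Here $\omega_k^2\ge1-k/d$, because the squared distances of the coordinate vectors from a $k$-dimensional subspace sum to $d-k$. So $\widetilde\Omega(R/\sqrt\epsilon)$ queries are necessary in high dimension. Yet wherever a function in this class has a Hessian, averaging over sign vectors $\xi$ gives $\operatorname{tr}\nabla^2f=\mathbb E\,\xi^\top\nabla^2f\,\xi\le1$.

The pointwise condition does suffice when the eigenvectors cannot turn too quickly. Each epoch of Algorithm 3 stays in a small region and can be analyzed with its own subspace.

**Theorem 4.** *Suppose Assumption 1 holds, $\nabla^2f$ is $H$-Lipschitz in operator norm, and $\lambda_{k+1}(\nabla^2f(y))\le L$ for every $y$. If $m\ge70k\ell$ and*
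$$T\ge8R\sqrt{L/\epsilon}+9R(Hm/\epsilon)^{1/3},$$
*then the conclusions of Theorem 3 hold.*

If $\operatorname{tr}\nabla^2f\le D$ everywhere, we may take $L=D/(k+1)$. For fixed $D,H,R,G$, choosing $k$ of order $\epsilon^{-1/5}$ gives $\widetilde O(\epsilon^{-2/5})$ queries and $\widetilde O(\epsilon^{-1/5})$ stored vectors. If this $k$ is at least $d$, apply Theorem 3 with $k=d$ instead. The exponent is that of [7], with no dependence on $d$.

## 5 Examples

**Empirical risk minimization.** Let $f(w)=\frac1n\sum_i\varphi_i(a_i^\top w)$, where each $\varphi_i$ is convex and 1-Lipschitz and $\|a_i\|\le1$. Assume $\epsilon\le R$, so that we can take $G=1$. The matrix $B=\frac1n\sum_ia_ia_i^\top$ has trace at most one, so $\lambda_{k+1}(B)\le1/(k+1)$.

If also $\varphi_i''\le1$, as for the logistic loss, Assumption 2 holds with $\nu=1$ and $L=1/(k+1)$. For nonsmooth losses such as the hinge loss,
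$$f(y+v)-f(y)-g^\top v\le\frac2n\sum_i|a_i^\top v|\le2\|v\|_B,$$
so it holds with $\nu=0$ and $L=2/\sqrt{k+1}$. Optimizing Theorem 2 over $k$ gives the following query bounds for every dataset.

| Loss | Standard black-box bound | Algorithm 2 |
|---|---|---|
| Smooth | $O(1+R/\sqrt\epsilon)$ | $O\big(\ell+(R^2\ell/\epsilon)^{1/3}\big)$ |
| Nonsmooth | $O(R^2/\epsilon^2)$ | $O\big(\ell+R\sqrt\ell/\epsilon\big)$ |

These bounds count exact gradients of $f$. We make no claim about stochastic gradients.

**Online classification.** The learner is also a limited memory second order Perceptron. Suppose the examples satisfy $\|a_t\|\le X$ and lie within distance $r>0$ of an unknown $k$-dimensional subspace $U$. Suppose the labels $b_t\in\{\pm1\}$ satisfy $b_tw^\top a_t\ge1$ for some $w$.

Take $\sigma=1/(\sqrt2r)$, start from $z=0$, and predict with the center. On each mistake cut with $-b_ta_t$, and restart after every $m\ge9k\ln(1+X^2/r^2)$ mistakes. With $A=I+(X/r)^2\Pi_U$, where $\Pi_U$ projects onto $U$, we have $\sigma\|a_t\|_{A^{-1}}\le1$. Hence every cut retains $(w,A^{-1})$. Summing Lemma 3 over restarts, the number of mistakes $M$ satisfies $M\le9r^2\|w\|^2+(M+m)/2$. That is,
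$$M\le18r^2\|w\|^2+m.$$
Unlike the bounds in [2, 16], this has no polynomial dependence on the size of the comparator's predictions.

## References

[1] O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numerische Mathematik*, 1986.

[2] N. Cesa-Bianchi, A. Conconi, and C. Gentile. A second-order Perceptron algorithm. *SIAM Journal on Computing*, 2005.

[3] K. Crammer, M. Dredze, and F. Pereira. Exact convex confidence-weighted learning. *NIPS*, 2008.

[4] E. Gladin, M. Alkousa, and A. Gasnikov. Solving convex min-min problems with smoothness and strong convexity in one group of variables and low dimension in the other. *Automation and Remote Control*, 2021.

[5] C. Guzmán. Open problem: The oracle complexity of smooth convex optimization in nonstandard settings. *COLT*, 2015.

[6] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 2015.

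[7] R. Jiang and A. Mokhtari. Accelerated quasi-Newton proximal extragradient: Faster rate for smooth convex optimization. *NeurIPS*, 2023.

[8] S. Kakade, M. Seeger, and D. Foster. Worst-case bounds for Gaussian process models. *NIPS*, 2005.

[9] I. Karmarkar, L. O'Carroll, and A. Sidford. Solving zero-sum games with fewer matrix-vector products. *FOCS*, 2025.

[10] K. Ball, E. Carlen, and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 1994.

[11] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 1972.

[12] G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Mathematical Programming*, 2015.

[13] C. Lemaréchal, A. Nemirovskii, and Y. Nesterov. New variants of bundle methods. *Mathematical Programming*, 1995.

[14] D. Liu and J. Nocedal. On the limited memory BFGS method for large scale optimization. *Mathematical Programming*, 1989.

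[15] Y. Liu, H. Zhao, Y. Xu, P. Yue, and C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. Preprint, 2023.

[16] H. Luo, A. Agarwal, N. Cesa-Bianchi, and J. Langford. Efficient second order online learning by sketching. *NIPS*, 2016.

[17] D. Martínez-Rubio, B. Bullins, C. Guzmán, and M. Molina. Preprints on first-order oracle complexity in nondual $\ell_p/\ell_q$ settings, 2026. Cited from memory.

[18] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[19] Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Mathematics Doklady*, 1983.

[20] Y. Nesterov. Universal gradient methods for convex optimization problems. *Mathematical Programming*, 2015.

[21] K. Sridharan. *Learning from an Optimization Viewpoint*. PhD thesis, 2012.

[22] S. Tarasov, L. Khachiyan, and I. Erlikh. The method of inscribed ellipsoids. *Soviet Mathematics Doklady*, 1988.

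# Supplementary material

## A Proof of Theorem 1

Let $\omega=\omega_{2n}$. If $\omega=0$, then $Q\le2n+1$. So assume $\omega>0$, which implies $2n<d$. Put
$$\gamma=\frac{R\omega}{2\sqrt n},\qquad\delta=\frac\gamma{3n},\qquad q=2+2\ln(n+1),\qquad\beta=\frac{eq}\delta.$$

**Shattering.** Let $\mathcal G$ be the unit ball of the dual of $\|\cdot\|_\diamond$. For every subspace $U$,
$$\max_{v\perp U,\ \|v\|\le1}\|v\|_\diamond=\max_{g\in\mathcal G}\operatorname{dist}(g,U).$$
Choose $g_1,\dots,g_{2n}\in\mathcal G$ to maximize the volume of the parallelepiped they span. Each $g_i$ is at distance at least $\omega$ from the span of the others, since otherwise replacing it would increase the volume. The dual basis $v_1,\dots,v_{2n}$ of their span therefore has $\|v_i\|\le1/\omega$.

For uniformly random signs, $\mathbb E\|\sum_i\xi_iv_i\|^2\le2n/\omega^2$. By Markov's inequality, at least $2^{2n-1}$ sign vectors satisfy $\|\gamma\sum_i\xi_iv_i\|\le R$. Since $2^{2n-1}>\sum_{i<n}\binom{2n}i$, Sauer's lemma [11] gives $n$ indices on which these sign vectors realize every pattern. Relabel those indices as $1,\dots,n$. Then for every $\xi\in\{\pm1\}^n$ there is a point $w$ with
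$$\|w\|\le R\qquad\text{and}\qquad\xi_ig_i^\top w=-\gamma\quad(i\le n).\tag{4}$$

**A smoothed maximum.** For a vector $z$ with at most $n+1$ coordinates, define
$$\Phi(z)=\min_{t\in\mathbb R}\Big\{t+\frac{\|(z-t\mathbf 1)_+\|_q^2}{\delta}\Big\}=\min_{z'}\Big\{\max_iz'_i+\frac{\|z-z'\|_q^2}{\delta}\Big\}.$$
The second form shows that $\Phi$ is convex and 1-Lipschitz in $\ell_\infty$. For $q\ge2$, the function $\|\cdot\|_q^2$ exceeds its linearization by at most $(q-1)\|b\|_q^2$ at displacement $b$ [10]. Also $\|b\|_q^2\le e\|b\|_\infty^2$. Holding the optimal $z'$ fixed, we conclude that $\Phi$ is differentiable and
$$\Phi(z+b)-\Phi(z)-\nabla\Phi(z)^\top b\le\min\{2\|b\|_\infty,\ \beta\|b\|_\infty^2\}\le2\beta^\nu\|b\|_\infty^{1+\nu}.\tag{5}$$

In the first form, let $t$ be optimal and put $r=(z-t\mathbf 1)_+$. Stationarity forces $r\ne0$ and gives
$$1=\tfrac2\delta\|r\|_q^{2-q}\|r\|_{q-1}^{q-1}\ge\tfrac2\delta\|r\|_\infty.$$
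Thus $t\ge\max_iz_i-\delta/2$. It follows that $\max_iz_i-\delta/2\le\Phi(z)\le\max_iz_i$. It also follows that deleting coordinates more than $\delta/2$ below the maximum does not change $\Phi$.

**The adversary.** Treat the output as the $n$-th query, padding with extra queries if necessary. Let $z_0=-\gamma$. At the $j$-th query $y_j$, choose the unused index $i$ that maximizes $|g_i^\top y_j|$, and a sign $\xi_i$ with $\xi_ig_i^\top y_j\ge0$. Set $z_j(w)=\xi_ig_i^\top w-j\delta$, and answer according to
$$f_j(w)=\frac{\Phi(z_0,z_1(w),\dots,z_j(w))}{4\beta^\nu}.$$
For $j'>j$ we have $z_{j'}(y_j)\le z_j(y_j)-\delta$. So $f=f_n$ agrees with $f_j$ near $y_j$, and all the answers are correct for $f$.

At the point $w$ given by (4), every $z_j(w)$ with $j\ge1$ is at most $z_0-\delta$. Hence $f$ is constant near $w$, and $w$ is a global minimizer. Together with (5) and $|g_i^\top v|\le\|v\|_\diamond$, this shows $f\in\mathcal F$.

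The value of $\Phi$ is at most $-\gamma$ at $w$, and at least $-n\delta-\delta/2\ge-\gamma/2$ at $y_n$. Success therefore requires $\epsilon\ge\gamma/(8\beta^\nu)$, that is,
$$\frac{(R\omega)^{1+\nu}}\epsilon\le8(2\sqrt n)^{1+\nu}(3enq)^\nu.$$
Raise both sides to the power $2/(1+3\nu)$ and use $2\nu/(1+3\nu)\le1/2$. The right side becomes $O(n\sqrt q)$. Taking $k=2n$ in the definition of $Q$ completes the proof. ∎

## B Proofs of Lemmas 1 and 3

**Proof of Lemma 1.** By rescaling, assume $\sigma=1$. Let $(\mu,\Sigma)$ be optimal before the cut with $a$. Let $(\mu',\Sigma')$ be any pair of finite objective that is feasible after it.

By simultaneous diagonalization, write $\Sigma'=MM^\top$ and $\Sigma=MD^2M^\top$ with $D$ positive and diagonal. Put $\bar\mu=(\mu+\mu')/2$ and $v=(\mu-\mu')/2$. For any constraint $b^\top w\le b_0$ of the old polyhedron, the slacks satisfy
$$s=b_0-b^\top\mu\ge\|DM^\top b\|,\qquad s'=b_0-b^\top\mu'\ge\|M^\top b\|.$$
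We will find $\bar\Sigma$ such that $\|b\|_{\bar\Sigma}\le(s+s')/2$ for every such constraint, and
$$\operatorname{tr}\bar\Sigma\le\frac{\operatorname{tr}\Sigma+\operatorname{tr}\Sigma'}2+\|v\|^2,\qquad
\ln\det\bar\Sigma\ge\frac{\ln\det\Sigma+\ln\det\Sigma'}2+\ln\frac98.\tag{6}$$

*Case 1: some $D_{ii}\ge2$.* Take $\bar\Sigma=M\big(\frac{I+D}2\big)^2M^\top$. The bound on $\|b\|_{\bar\Sigma}$ is the triangle inequality. The trace bound follows from $\big(\frac{I+D}2\big)^2\preceq\frac{I+D^2}2$. The log-determinant exceeds the average by
$$\sum_i\ln\frac{(1+D_{ii})^2}{4D_{ii}}\ge\ln\frac98,$$
since every term is nonnegative and one is at least $\ln(9/8)$.

*Case 2: $D\preceq2I$.* Take $\bar\Sigma=MDM^\top+vv^\top$. By Cauchy–Schwarz,
$$\|b\|_{\bar\Sigma}^2\le ss'+\frac{(s-s')^2}4=\frac{(s+s')^2}4.$$
The trace bound follows from $D\preceq\frac{I+D^2}2$. The new constraint gives $a^\top v\ge\|M^\top a\|/2$, so
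$$v^\top(MDM^\top)^{-1}v\ge\frac{(a^\top v)^2}{a^\top MDM^\top a}\ge\frac18.$$
Since $\ln\det(MDM^\top)$ equals the average in (6), the matrix determinant lemma gives the second inequality.

In both cases $(\bar\mu,\bar\Sigma)$ is feasible for the old polyhedron. Moreover, $\|\bar\mu-z\|^2+\|v\|^2$ is the average of $\|\mu-z\|^2$ and $\|\mu'-z\|^2$. Write $V'$ for the objective at $(\mu',\Sigma')$. By (6) and the convexity of $\chi$,
$$V\le\frac{V+V'}2-\frac12\ln\frac98.$$
Hence $V'\ge V+\ln(9/8)$. ∎

**Proof of Lemma 3.** Initially $V=0$, so $V\ge n/9$ by Lemma 1. In the variables $(\mu,\Sigma^{1/2})$ the feasible set is convex, and the objective is $\|\mu-z\|^2/(2\sigma^2)$ plus a convex function. First order optimality therefore gives
$$F_z(w,A^{-1})\ge V+\frac{\|w-c\|^2}{2\sigma^2}.$$
Since $A^{-1}\preceq I$, the left side is at most $\|w-z\|^2/(2\sigma^2)+\frac12\ln\det A$. ∎

## C Proof of Lemma 2

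Consider a curvature step. No cut was reported, so
$$f_y(y')=(1-\theta)f_y(x)+\theta f_y(p)\le f(x)-\theta\Delta/2.$$
The descent test failed, and $g'^\top s\ge f(y')-f(y)$. Therefore
$$h^\top s\ge f(y')-f_y(y')>\theta\Delta/4.\tag{7}$$
In particular $u$ is well defined. Since $s=\theta(p-c)$, we have $\|s\|_A=\theta\sigma=u^\top s$. Hence $\|u\|_{A^{-1}}\ge1$, and the update at least doubles $\det A$.

Now assume the remaining hypotheses. By (7),
$$\|u\|\le8G\sigma/\Delta\le8GR/\epsilon=:\Gamma.$$
We next show that $u$ is close to $U$. Take $v\perp U$ with $\|v\|=4\theta\sigma$. Since $4^{1+\nu}/(1+\nu)\le8$, condition (3) gives $\frac L{1+\nu}\|v\|^{1+\nu}\le\theta\Delta/4$. Using convexity twice and then Assumption 2,
$$f(y)+g^\top s+g'^\top(v-s)\le f(y')+g'^\top(v-s)\le f(y+v)\le f(y)+g^\top v+\theta\Delta/4.$$
Thus $h^\top v\le h^\top s+\theta\Delta/4\le2h^\top s$, which means $u^\top v\le2\theta\sigma$. As $v$ was arbitrary, $\operatorname{dist}(u,U)\le1/2$.

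After $n$ curvature steps, write $A$ in blocks with respect to $U$ and $U^\perp$. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Bounding each block through its trace gives
$$\det A\le(1+n\Gamma^2/k)^k\,e^{n/4},$$
where the first factor is $1$ if $k=0$. We also have
$$1+n\Gamma^2/k\le(1+8\Gamma^2)\Big(1+\frac n{8k}\Big),\qquad1+8\Gamma^2\le e^{2\ell}.$$
Therefore
$$n\ln2\le\ln\det A\le K+3n/8.$$
Since $\ln2-3/8>1/4$, we get $n\le4K$ and $\ln\det A\le3K$. ∎

## D Proof of Theorem 2

A *run* is the part of the execution with one value of $N$. Within a run, $f(x)$ never increases and $A$ never decreases. The objective in (1) is lower semicontinuous and coercive, so its minimum is attained whenever it is finite.

**Queries stay in $\mathcal B$.** Consider a pair with mean $(w,\tau)$ and finite objective. The argument of $\phi$ lies in $[\epsilon,\kappa\tau]$, so
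$$\chi(w,\tau)\ge-\ln(\tau/\sigma)\ge-\tau^2/(2\sigma^2).$$
Hence $V\ge\|c\|^2/(2\sigma^2)\ge0$. A probe is made only when $V\le4N$, so $\|c\|\le3R$ and $\|p\|\le3R+\sigma\le4R$. By induction, $x$, $y$ and $y'$ lie in $\mathcal B$.

**Each run makes $O(N)$ queries.** A cut increases $V$ by at least $1/9$, and a curvature step leaves it unchanged.

For a descent, let $V(\zeta)$ be the value of the program with $\zeta$ in place of $f(x)$. This function is nonincreasing. It is also convex, being a partial minimum of a jointly convex function. Let $\zeta=f(x)$ before the step and $\delta=\theta\Delta/4$. Evaluating the program for $\zeta+\delta$ at the current optimum gives
$$V(\zeta-\delta)-V(\zeta)\ge V(\zeta)-V(\zeta+\delta)\ge\phi(\Delta)-\phi(\Delta+\delta)\ge\Big(\frac{N\epsilon}\Delta+1\Big)\frac{\theta/4}{1+\theta/4}\ge\frac15.$$
Here we used $\ln(1+t)\ge t/(1+t)$ and the definition of $\theta$.

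A run therefore has at most $36N+1$ cuts and descents. It has at most $3N/\ln2+1$ curvature steps, since each one doubles $\det A$. Every probe makes at most two queries.

**The output is $\epsilon$-optimal.** Convexity gives $0\le f(0)-f^*\le\Delta_0$, which justifies line 1. Now define
$$\tau^*=\frac{f(0)-f^*}\kappa\in[0,\sigma],\qquad\mu^*=(w^*,\tau^*),\qquad\Sigma^*=\operatorname{diag}\Big(A^{-1},\frac{\epsilon^2}{4\Delta_0^2}\Big)\preceq I,$$
with $A$ the current matrix. We claim that this pair is feasible.

Consider an earlier cut $a=(g,\kappa)$, made when the center was $(c,\tau)$, the incumbent was $\tilde x$, the matrix was $\tilde A\preceq A$ and the target was $\Delta\ge\epsilon$. Then $\kappa(\tau^*-\tau)=f(\tilde x)-f^*-\Delta$ and $\sigma\|a\|_{\Sigma^*}\le\sigma\|g\|_{\tilde A^{-1}}+\epsilon/2$. Combining these with (2) gives
$$g^\top(w^*-c)+\kappa(\tau^*-\tau)+\sigma\|a\|_{\Sigma^*}\le\frac{\epsilon-\Delta}2\le0,$$
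which proves the claim.

At line 4 we have $\ln\det A\le3N$. If $f(x)-f^*\ge\epsilon$, then $\chi(\mu^*)\le\phi(\epsilon)$, and so
$$V\le\frac N2+\frac12+\frac12\ln\det A+\ln\frac{2\Delta_0}\epsilon+N+\ln\frac{\Delta_0}\epsilon\le3N+2\ln\frac{2\Delta_0}\epsilon\le4N.$$
Thus $V>4N$ certifies that $x$ is $\epsilon$-optimal.

**A large enough run is the last.** Suppose $N\ge\max\{K,N(\epsilon)\}$. Since $\Delta\ge\epsilon$,
$$\theta^\nu\le\Big(\frac\Delta{N\epsilon}\Big)^\nu\le N^{-\nu}\frac\Delta\epsilon,\qquad\text{so}\qquad32L\theta^\nu\sigma^{1+\nu}\le\frac{32LR^{1+\nu}}{\epsilon N^{(1+3\nu)/2}}\,\Delta\le\Delta.$$
Lemma 2 applies and gives $\ln\det A\le3K\le3N$. So $N$ is never doubled again. Summing over runs gives $O(\ell+K+N(\epsilon))$ queries. Every convex $f$ satisfies the assumptions with $k=d$ and some $G$, so the algorithm always halts.

**The class $\mathcal F$.** Each $f\in\mathcal F$ satisfies Assumption 2 for every $k\le d$, with $L=\omega_k^{1+\nu}$. The point $w^*$ is a global minimizer, so $0\in\partial f(w^*)$. For $y\in\mathcal B$, $g\in\partial f(y)$ and $\|v\|=R$,
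$$g^\top v\le f(y+v)-f^*\le(6R\omega_0)^{1+\nu}.$$
We may therefore take $GR=\max\{\epsilon,(6R\omega_0)^{1+\nu}\}$. Choosing the $k$ that attains $Q$ gives the last statement. ∎

## E Proofs of Theorem 3 and Corollary 1

Every probe is called with $\|c\|\le3R$, so all queries lie in $\mathcal B$, as before. The main step concerns a single phase.

**Claim.** *Suppose $m\ge35K$, and that every epoch of a phase has at most $4K$ curvature steps and keeps $\ln\det A\le3K$. If the phase starts with $f(x)-f^*\le\Delta$, it ends with $f(x)-f^*\le\Delta/2$.*

Suppose not. Then $f(x)-f^*>\Delta/2$ throughout the phase. By (2), and because $A$ only grows within an epoch, $\mathcal P$ always contains $(w^*,A^{-1})$.

Let $n$ be the number of cuts made so far in the phase. Summing Lemma 3 over the epochs begun so far gives
$$\frac n9+\frac{\|c-w^*\|^2}{2\sigma^2}\le\frac N2+\frac{3K}2\cdot\frac{13N}m\le\frac{37}{35}N.\tag{8}$$
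Hence $\|c-w^*\|<2R$, so the phase does not end early and makes $13N$ probes.

By (8), at most $333N/35$ of these probes are cuts. At most $4K\cdot13N/m\le52N/35$ are curvature steps. Fewer than $2N$ are descents, since each descent lowers $f(x)$ by at least $\Delta/(4N)$. The total is less than $13N$, a contradiction. This proves the claim.

**Correctness and queries.** In phase $j$,
$$N\ge2^{-j/3}N(\epsilon)\ge N(2^j\epsilon).$$
With $\theta=1/N$ and $\sigma=R/\sqrt N$, this is condition (3). So Lemma 2 applies to every epoch, and the claim applies to every phase. The initial error is at most $\Delta_0$, so the output is $\epsilon$-optimal. Phase $j$ makes at most $26(m+2^{-j/3}T)$ queries, and these sum to $O(m\ell+T)$.

**Implementation.** Within an epoch, $A^{-1}$ is the identity minus at most $m$ rank-one terms. The Sherman–Morrison formula updates and applies it in $O(md)$ operations.

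Let $W$ be the span of the epoch's cuts. Program (1) has a unique optimum and is invariant under the reflection that fixes $z+W$. Hence $\mu-z\in W$, and $\Sigma$ is block diagonal with respect to $W$ and $W^\perp$. Its block on $W^\perp$ is unconstrained and so equals the identity. In an orthonormal basis of $W$, the program has $O(m^2)$ variables and at most $m$ constraints. Updating the basis and forming $c$ take $O(md)$ operations. ∎

**Approximate solutions.** It suffices to compute a feasible pair within $\eta=10^{-6}/N$ of the optimal value. The proof of Lemma 1 then gives a gain of $\ln(9/8)-\eta$ per cut. By strong convexity, the computed center is within $\sigma\sqrt{2\eta}$ of the exact one. The exact center is within $2R$ of $w^*$, as in (8). So the left side of Lemma 3 changes by at most $\sqrt{8\eta N}+\eta<0.003$. The slack $\ln(9/8)-\eta-1/9>0.006$ from a single cut absorbs this. An epoch with no cuts has $c=z$ exactly.

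**Proof of Corollary 1.** Move the origin to the given point. Strong convexity places the global minimizer within $R=\sqrt{2\Delta/\alpha}$. Take $\epsilon=\Delta/2$ and $G=5\lambda_1(B)R$. Then $\ell=\ln(460\lambda_1(B)/\alpha)$ and $N(\Delta)=8\sqrt{\lambda_{k+1}(B)/\alpha}$. Run one phase with $m=\max\{1,\lceil70k\ell\rceil\}$, taking for $N$ the least multiple of $m$ that is at least $N(\Delta)$. Lemma 2 and the claim give the result. ∎

## F Proof of Theorem 4

Fix an epoch and let $x_0$ be its initial incumbent. Let $U$ be the span of the top $k$ eigenvectors of $\nabla^2f(x_0)$.

The proof of Lemma 2 uses Assumption 2 only at the first query $y$ of a probe, with $\|v\|=4\theta\sigma\le4R/N$. Each descent moves $x$ by at most $8R/N$, and $\|y-x\|\le7R/N$. So the segment from $y$ to $y+v$ stays within
$$\frac{(8(m-1)+11)R}N\le\frac{11mR}N$$
of $x_0$. By Taylor's theorem, the required inequality holds with $\nu=1$ and with $L$ replaced by $L'=L+11HmR/N$.

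Condition (3) becomes $32L'R^2\le N^2\Delta$. The hypothesis on $T$ gives $N\ge8R\sqrt{L/\Delta}$ and $N\ge9R(Hm/\Delta)^{1/3}$ in every phase. Hence
$$32LR^2\le\frac{N^2\Delta}2\qquad\text{and}\qquad\frac{352HmR^3}N\le\frac{N^2\Delta}2,$$
so (3) holds. The conclusion of Lemma 2 therefore holds in every epoch. The claim in Appendix E does not refer to $U$, and the rest of that proof applies unchanged. ∎
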